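\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\artanh}{\mathrm{artanh}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\bf #1:}}{\ $\blacksquare$\par\medskip}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal Update Rates for the Ising Model on a Regular Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roch asked how much the Glauber dynamics can be accelerated by drawing the
updated site from a fixed non-uniform distribution. For the Ising model on the
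complete $b$-ary tree with $n$ nodes, he found rates that lower the canonical
paths bound at low temperature by a factor of about $n$. We show that, with free
boundary and no external field, the best rates improve the true relaxation time
by only a constant factor at every fixed temperature except the reconstruction
threshold. At the threshold the improvement is unbounded: the best rates give
relaxation time $\Theta(n\log n)$, while uniform rates are known to give
$\Omega(n\log^2 n)$. We also show that at every lower temperature the relaxation
time is within constant factors of a power of $n$.
\end{abstract}

\section{Introduction}

The Glauber dynamics samples a spin system by repeatedly choosing a site and
redrawing its spin given the others. The site is usually chosen uniformly. Any
other fixed distribution on the sites preserves the Gibbs measure as well, and on
an inhomogeneous graph it is reasonable to expect that some sites deserve more
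attention than others.

Choosing this distribution is a restricted form of the fastest mixing problem of
Boyd, Diaconis and Xiao~\cite{BDX04}. The unrestricted problem is now known to
be governed by vertex expansion through Cheeger-type
inequalities~\cite{R05,OZ22,KLT22}. The restricted one was studied by
Roch~\cite{R05}. He noted that on $n$ sites the relaxation time can improve by
a factor of at most $n$, and he proposed the low-temperature Ising model on the
$b$-ary tree of depth $r$ as an example where this factor is reached. By
balancing the congestion of canonical paths, he obtained the estimate
$O(n e^{4(b-1)\beta r})$, to be compared with $O(n^2e^{4(b-1)\beta r})$ for
uniform rates.

Both estimates are upper bounds, however, so they do not determine the actual
improvement. The finer results on the uniform dynamics do not determine it
either. Berger et al.~\cite{BKMP05} showed that the relaxation time is $O(n)$ at
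temperatures above the reconstruction threshold and $n^{\alpha+o(1)}$, for some
$\alpha>1$, at temperatures below it. Their lower bounds come from functions of
the leaves and extend to all rates, but they do not match the upper bounds even
in the exponent. At the threshold, Ding et al.~\cite{DLP10} placed the
relaxation time between $n\log^2 n$ and $n\log^{O(1)}n$.

Our aim is to compare optimal and uniform rates directly, without knowing
$\alpha$.

\subsection{Our results}

We consider the ferromagnetic Ising model with free boundary and no external
field on the complete $b$-ary tree. Both $b\ge2$ and the inverse temperature
$\beta>0$ are fixed, and the rates do not depend on the configuration. With
$\theta=\tanh\beta$, the relaxation times are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & uniform rates & optimal rates\\ \hline
$b\theta^2<1$ & $\Theta(n)$ \cite{BKMP05} & $\Theta(n)$\\
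$b\theta^2=1$ & $\Omega(n\log^2n)$ \cite{DLP10} & $\Theta(n\log n)$\\
$b\theta^2>1$ & $\Theta(n^{\alpha})$ & $\Theta(n^{\alpha})$
\end{tabular}
\end{center}
The exponent $\alpha=\alpha(b,\beta)$ is the same in both columns. We do not
compute it. The first row follows at once from~\cite{BKMP05}.

Our main result is the last row. At low temperature, no choice of rates gains
more than a constant factor. The proof constructs a test function that depends
only on the leaves and is, up to a constant, as slow as any function. A positive
fraction of the nodes are leaves, so their average rate can be raised only by a
constant factor. We obtain the test function by conditioning an optimal function
on the leaves. The difficulty is that the energy of a slow function may sit on
rare configurations, where conditioning could increase it greatly. We control
these configurations with a reverse H\"older inequality. The same construction
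removes the $o(1)$ from the exponent in~\cite{BKMP05}.

At the threshold, non-uniform rates do help. It is enough to update each node at
a rate proportional to $(3/2)^h$, where $h$ is its distance from the leaves, and
this choice is optimal up to a constant.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and reduces the problem to one about the
spin at the root. Section~\ref{sec:lower} contains the low-temperature lower
bound, and Section~\ref{sec:upper} the upper bound at the threshold. In
Section~\ref{sec:rates} we state the entries of the table formally and deduce
them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

Let $T$ be the complete $b$-ary tree of depth $r$, with root $o$ and
$n\asymp b^r$ nodes. We write $\bar v$ for the parent of $v$ and
$v_1,\dots,v_b$ for its children. The subtree rooted at $v$ is $T_v$, and its
depth $h(v)$ is the \emph{height} of $v$. The Ising measure is
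$\pi(\sigma)\propto\exp(\beta\sum_{v\ne o}\sigma_v\sigma_{\bar v})$ on
$\{-1,+1\}^T$. Equivalently, $\sigma_o$ is uniform and the products
$\sigma_v\sigma_{\bar v}$ are independent of it and of each other, with mean
$\theta$. We call this mean the \emph{parameter} of the edge. The spins at the
leaves of $T$ and of $T_v$ are denoted $L$ and $L_v$.

Expectations, norms and inner products refer to $\pi$ unless marked otherwise,
and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive constants that
depend only on $b$ and $\beta$ and may change from line to line.

Let $\pi_v$ and $\pi^v$ be the marginals of $\pi$ inside and outside $T_v$. Then
$\pi_v$ is the Ising measure on $T_v$, and for $v\ne o$,
\begin{equation}\label{eq:factor}
\pi(y,z)=\pi_v(y)\,\pi^v(z)\,(1+\theta\sigma_v\sigma_{\bar v}).
\end{equation}
Functions are called even or odd according to their behavior under
$\sigma\mapsto-\sigma$. An even function of the spins in $T_v$ is independent of
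$\sigma_v$ and the spins outside $T_v$. An odd one, $\zeta$, has conditional
mean $\ip{\zeta}{\sigma_v}\sigma_v$ given those spins.

For $A\subseteq T$, the symbols $\E_A$, $\Var_A$, $\Cov_A$ refer to the
conditional law given the spins outside $A$. The Glauber dynamics with rates
$\rho$, a probability distribution on $T$, is $P_\rho=\sum_v\rho(v)\E_v$. Its
relaxation time is
\[
\tau_2(P_\rho)=\sup_f\frac{\Var f}{\ip{f}{(I-P_\rho)f}}.
\]
As in~\cite{R05}, $U$ denotes the uniform rates and $\rho^\star$ the optimal
ones. Let $\nabla_vf$ be half the difference between the values of $f$ at
$\sigma_v=+1$ and at $\sigma_v=-1$. Then
\begin{equation}\label{eq:form}
\ip{f}{(I-\E_v)g}=\E[q_v\nabla_vf\,\nabla_vg],
\qquad q_v=\Var_v(\sigma_v)\in[c,1].
\end{equation}
We put $D_A(f)=\sum_{v\in A}\E(\nabla_vf)^2$ and $D=D_T$. The \emph{Poincar\'e
constant} of a measure $\nu$ is the supremum of
$\Var_\nu f/\sum_v\E_\nu(\nabla_vf)^2$. It changes by a bounded factor if $\nu$
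is multiplied by a density with values in $[c,C]$.

We quote three results on the dynamics.
\begin{itemize}
\item[(K1)] If $b\theta^2<1$, then $\tau_2(P_U)\le Cn$
\cite[Theorem 1.4]{BKMP05}.
\item[(K2)] If $b\theta^2=1$, there is a constant $a$ such that the Ising measure
on a tree of depth $r$, with arbitrary fixed spins at the leaves, has Poincar\'e
constant at most $Cr^a$ \cite[Theorem 1]{DLP10}.
\item[(K3)] If $b\theta^2=1$, then $\tau_2(P_U)\ge cn\log^2n$
\cite[Theorem 3]{DLP10}.
\end{itemize}

We also need the \emph{$t$-model}, in which the edges at the leaves have
parameter $t\in(0,\theta]$ and all other edges have parameter $\theta$. The next
two subsections apply to every $t$-model.

\subsection{Three standard estimates}

\begin{proposition}\label{prop:standard}
\begin{itemize}
\item[(a)] If $A$ is connected and meets at most $\ell$ levels, then
$\Var_Af\le e^{C\ell}\sum_{v\in A}\E_A(\nabla_vf)^2$.
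\item[(b)] Let $\nu$ be $\pi$ or $\pi(\cdot\,|L)$. Order the nodes whose spins
are not fixed breadth-first. Let $\fcal_v$ be generated by the spins preceding
$v$, and put $\xi_v=\sigma_v-\E_\nu[\sigma_v|\fcal_v]$. Then
\[
\Var_\nu f\le C\sum_v\E_\nu\big[\E_\nu[f\xi_v|\fcal_v]^2\big].
\]
\item[(c)] Let $B$ be the set of nodes of height greater than $k$, where $k<r$.
Then $\nabla_u$ commutes with $\E_B$ if $h(u)<k$, and
\[
\|\nabla_u\E_Bf-\E_B\nabla_uf\|\le C\|\Cov_B(f,\sigma_{\bar u})\|
\qquad\text{if }h(u)=k.
\]
\end{itemize}
\end{proposition}

\begin{pf}
(a) Let $v$ be the top node of $A$, and let $\nu^\pm$ be the conditional laws on
$A\setminus\{v\}$ given $\sigma_v=\pm1$. They are products over connected sets
meeting at most $\ell-1$ levels, and their ratio lies in $[c,C]$. Hence
\[
\big(\nu^+f(+,\cdot)-\nu^-f(-,\cdot)\big)^2
\le C\,\nu^+(\nabla_vf)^2+C\,\Var_{\nu^-}f(-,\cdot).
\]
Decompose the variance according to $\sigma_v$. Since Poincar\'e inequalities
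tensorize, each level multiplies the constant by at most $C$.

(b) The martingale increment of $f$ at $v$ is
$\xi_v\E_\nu[f\xi_v|\fcal_v]/\E_\nu[\xi_v^2|\fcal_v]$, and the denominator is at
least $c$.

(c) The law $\nu^y$ on $B$ given the other spins $y$ depends only on those at
height $k$, which gives the first claim. Let $h(u)=k$ and let $y'$ be $y$
flipped at $u$. Then
\[
\nu^yf(\cdot,y)-\nu^{y'}f(\cdot,y')
=\nu^y\big(f(\cdot,y)-f(\cdot,y')\big)+(\nu^y-\nu^{y'})f(\cdot,y').
\]
The ratio $\nu^y/\nu^{y'}$ is a bounded affine function of $\sigma_{\bar u}$. So
the last term is at most $C|\Cov_B(f,\sigma_{\bar u})(y')|$ in absolute value.
Finally, $\pi(y)\le C\pi(y')$.
\end{pf}

By the Markov property, the variable $\xi_v$ in (b) has mean zero under $\nu$
given all spins outside $T_v$.

\subsection{Messages}

A \emph{message} about $\sigma_v$ is its conditional expectation given some set
of spins. Its law is symmetric. Suppose that $y_1,y_2$ are messages from sets of
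spins that are independent given $\sigma_v$. The joint law of these sets has
density $1+y_1y_2$ with respect to the product of their marginals, and the
combined message is $y=(y_1+y_2)/(1+y_1y_2)$. Averaging over signs gives
\begin{equation}\label{eq:subadd}
1-\E y^2=\E\frac{(1-y_1^2)(1-y_2^2)}{1-y_1^2y_2^2}\ge(1-\E y_1^2)(1-\E y_2^2).
\end{equation}
If $y$ combines $b$ such messages $y_i$, each with second moment $x$, then
$\E[yy_i]=x$ and $\E[y_iy_j]=x^2$ for $i\ne j$. Projecting on $\sum_iy_i$ gives
\begin{equation}\label{eq:linear}
\E y^2=\frac{bx}{1+(b-1)x}
+\min_{\lambda\in\mathbb{R}}\Big\|y-\lambda\sum_iy_i\Big\|^2.
\end{equation}

For $0\le k<h(v)$, let $m_v^k=\tanh X_v^k$ be the message about $\sigma_v$ from
the spins of $T_v$ at height $k$, and put $m_v=m_v^0$. We have
$|X_v^k|\le b\beta$ and
\begin{equation}\label{eq:bp}
X_v^k=\sum_i\artanh(\theta\tanh X_{v_i}^k)\qquad\text{if }h(v)\ge k+2.
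\end{equation}
Each summand is a $\theta$-Lipschitz function of $X_{v_i}^k$. If $v$ is neither
a leaf nor the root, then
\begin{equation}\label{eq:slope}
\E[\sigma_v|\sigma_{\bar v},L]=\tanh(\beta\sigma_{\bar v}+X_v^0)
=(1-\theta^2)\mu_v+s_v\sigma_{\bar v},
\end{equation}
where
\[
\mu_v=\frac{m_v}{1-\theta^2m_v^2},\qquad
s_v=\frac{\theta(1-m_v^2)}{1-\theta^2m_v^2}\in[0,\theta].
\]

We will use (\ref{eq:bp}) through a moment bound. Let $Z_1,\dots,Z_b$ be
independent copies of $Z\ge0$ and suppose $0\le Z'\le\theta\sum_iZ_i$. Expanding
the $p$-th power, for an integer $p\ge2$, gives
\begin{equation}\label{eq:moment}
\|Z'\|_p^p\le b\theta^p\|Z\|_p^p+b^p\|Z\|_{p-1}^p.
\end{equation}

\subsection{Reduction to the root}

For positive weights $\omega=(\omega_h)_{h\ge0}$, let
$D^\omega(f)=\sum_v\omega_{h(v)}\E(\nabla_vf)^2$. On the tree of depth $r$,
define
\[
\Gamma_r^\omega=\sup_f\frac{\Var f}{D^\omega(f)},\qquad
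R_r^\omega=\sup_f\frac{\ip{f}{\sigma_o}^2}{D^\omega(f)},\qquad
Q_r=\sup_{g=g(L)}\frac{\ip{g}{\sigma_o}^2}{D(g)}.
\]
We omit $\omega$ when all weights equal $1$. Thus $\tau_2(P_U)\asymp n\Gamma_r$
by (\ref{eq:form}), and $R_r\ge R_0=1$. We write $R_r(t)$ and $Q_r(t)$ for the
unweighted quantities in the $t$-model.

\begin{proposition}\label{prop:root}
For all weights $\omega$ and all rates $\rho$,
\[
R_{r+1}^\omega\ge b\theta^2R_r^\omega,\qquad
R_r^\omega\le\Gamma_r^\omega\le C\sum_{h=0}^rR_h^\omega,\qquad
\tau_2(P_\rho)\ge b^rQ_r.
\]
\end{proposition}

\begin{pf}
Summing copies of $f$ over the $b$ subtrees of the root multiplies $D^\omega$ by
$b$ and the inner product with the root spin by $b\theta$. This gives the first
inequality.

Clearly $R_r^\omega\le\Gamma_r^\omega$. For $v\ne o$, (\ref{eq:factor}) gives
\begin{equation}\label{eq:decouple}
\E_{T_v}[f\,(\sigma_v-\theta\sigma_{\bar v})](z)
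=(1-\theta^2)\ip{f(\cdot,z)}{\sigma_v}_{\pi_v}.
\end{equation}
So the term of $v$ in Proposition~\ref{prop:standard}(b) is at most
$CR^\omega_{h(v)}\sum_{u\in T_v}\omega_{h(u)}\E(\nabla_uf)^2$. The same holds
for $v=o$ by definition. Now sum level by level.

For the last inequality, take a maximizer $g$ for $Q_r$. By convexity of $D$ we
may average $g$ over the automorphisms of $T$. Then
$\E(\nabla_ug)^2=b^{-r}D(g)$ for each leaf $u$. Hence
$\ip{g}{(I-P_\rho)g}\le b^{-r}D(g)$, while $\Var g\ge\ip{g}{\sigma_o}^2$.
\end{pf}

\section{Lower bounds}\label{sec:lower}

In this section $b\theta^2>1$, we work in the $t$-model, and constants may also
depend on $t$. We prove the following.

\begin{proposition}\label{prop:leaves}
If $b\theta^2>1$ and $0<t\le\theta$, then $R_r(t)\le CQ_r(t)$ for all $r\ge1$.
\end{proposition}

We first show that, given typical leaves, the interior has short-range
correlations and relaxes quickly. We then show that an optimal function has
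little energy on the remaining configurations. A family of events indexed by $h$
is called \emph{negligible in $h$} if, for every $K$, their probabilities are at
most $C_Ke^{-Kh}$.

\subsection{Convergence of messages}

The next proof is an infinitesimal form of the stringy tree lemma of Evans et
al.~\cite{EKPS00}. Yu and Polyanskiy~\cite{YP22} used a strict form of that
lemma to prove that the message recursion has a unique nontrivial fixed point,
which Mossel et al.~\cite{MNS16} had shown for large $b\theta^2$. We need a
geometric rate whenever $b\theta^2>1$.

\begin{proposition}\label{prop:messages}
There is $\gamma\in(0,1)$ such that, for all $p\ge1$ and $1\le k<h(v)$,
\[
\|X_v^k-X_v^0\|_p\le C_p\,\gamma^{h(v)-k}.
\]
\end{proposition}

\begin{pf}
Take a tree of depth $\ell\ge1$ whose leaf edges have parameter $\lambda\theta$,
with $\lambda\in[t,1]$, and whose other edges have parameter $\theta$. Let
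$J=J(\lambda)$ be the second moment of the message from the leaves about the
root. For $v\ne o$, let $d_v$ be the derivative of $J$ with respect to the
logarithm of the parameter of the edge $v\bar v$. We claim that
\begin{equation}\label{eq:stringy}
0\le d_v\le C,\qquad\text{and}\qquad
\sum_id_{v_i}\le(1-c)\,d_v\quad\text{if $v$ is not a leaf.}
\end{equation}

Let $y=\E[\sigma_v|L_v]$. Let $A$, $B$, $M$ be the conditional means of
$\sigma_o$, $\sigma_o\sigma_v$, $\sigma_v$ given the leaves outside $T_v$. By
Bayes' rule, $J=\E\Psi(y)$, where for $x\in[-1,1]$,
\[
\Psi(x)=\E\frac{(A+xB)^2}{1+xM},\qquad
\Psi''(x)=\E\frac{2(B-AM)^2}{(1+xM)^3}.
\]
The function $\Psi$ is even and convex. Put $\psi=\min\Psi''$. Since
$|M|\le\theta$, we have $\max\Psi''\le C\psi$ and $\psi\le C$. Scaling the
parameter of $v\bar v$ scales $B$ and $M$ and changes nothing else. Therefore
\[
d_v=\E[y\Psi'(y)]\in[0,C\psi].
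\]

Suppose that $y$ combines two messages $y_1,y_2$. Then $J$ is the mean of
$\Phi(y_1,y_2)=(1+y_1y_2)\Psi(y)$ under the product of their laws.
Differentiation gives
\[
(1+y_1y_2)\,y\Psi'(y)-(y_1\partial_1+y_2\partial_2)\Phi
=2y_1y_2\big(y\Psi'(y)-\Psi(y)\big).
\]
Put $a_i=|y_i|$ and $y_\pm=|a_1\pm a_2|/(1\pm a_1a_2)$. The average of the
right side over signs is
\begin{equation}\label{eq:defect}
a_1a_2\int_{y_-}^{y_+}x\Psi''(x)\,dx\ \ge\
2\psi\,a_1^2(1-a_1^2)\,a_2^2(1-a_2^2),
\end{equation}
because $y_+^2-y_-^2=4a_1a_2(1-a_1^2)(1-a_2^2)/(1-a_1^2a_2^2)^2$. Thus the
derivative of $J$ under scaling of $y$ exceeds the sum of its derivatives under
scaling of $y_1$ and of $y_2$ by at least the mean of the right side of
(\ref{eq:defect}).

Let $y_1$ be the message about $\sigma_v$ from $L_{v_1}$, and let $y_2$ combine
those from the other children. The mean of $\Phi$ over $y_1$ is again an even
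convex function of $y_2$, so we can go on splitting $y_2$ in the same way,
discarding the nonnegative terms (\ref{eq:defect}). Scaling the message from
$L_{v_i}$ is the same as scaling the parameter of the edge $v_iv$. We obtain
\[
d_v-\sum_id_{v_i}\ge2\psi\,\E[a_1^2(1-a_1^2)]\,\E[a_2^2(1-a_2^2)].
\]
Here $a_1,a_2\le\tanh(b\beta)$ and $\E a_2^2\ge\E a_1^2$. The second moment
$x=\E a_1^2$ is at least $t^2\theta^2$ when $v_1$ is a leaf. By
(\ref{eq:linear}), moving up one level replaces $x$ by at least
$b\theta^2x/(1+(b-1)x)$. So $x$ never falls below
$\min\{t^2\theta^2,(b\theta^2-1)/(b-1)\}$. The last display is therefore at
least $c\psi\ge c\,d_v$, which proves (\ref{eq:stringy}).

Summing over the leaves gives $0\le\lambda J'(\lambda)\le Ce^{-c\ell}$, and so
$J(1)-J(t)\le Ce^{-c\ell}$.

We return to the $t$-model. Fix $j\ge0$ and let $\ell=h(v)-j-1\ge1$. Observing
one child of each node at height $j+1$ amounts to taking $\lambda=\theta$ or
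$\lambda=t$ above. Also, $m_v^j$ is a conditional expectation of $m_v^{j+1}$.
Hence
\[
\|m_v^{j+1}-m_v^j\|^2=\|m_v^{j+1}\|^2-\|m_v^j\|^2\le J(1)-J(t).
\]
So the bounded variables $Z_\ell=|X_v^{j+1}-X_v^j|$ decay exponentially in
$L^2$, and therefore in each $L^p$. It remains to make the rate independent of
$p$. Fix an integer $p_0$ with $b\theta^{p_0}<1$. Choose $\gamma<1$ with
$\gamma^{p_0}>b\theta^{p_0}$ and $\|Z_\ell\|_{p_0}\le C\gamma^\ell$. The copies
of $Z_\ell$ in different subtrees are even, hence independent, so by
(\ref{eq:bp}) we may apply (\ref{eq:moment}) with $Z'=Z_{\ell+1}$. Since
$b\theta^p<\gamma^p$ for all $p\ge p_0$, induction on $p$ gives
$\|Z_\ell\|_p\le C_p\gamma^\ell$. Now sum over $0\le j<k$.
\end{pf}

Put $V_v^k=\E[(X_v^k-X_v^0)^2|L_v]$. By Jensen's and Markov's inequalities,
\begin{equation}\label{eq:V}
\{V_v^k>\gamma^{\ell}\}\text{ is negligible in }\ell=h(v)-k.
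\end{equation}

\subsection{Typical leaves}

Let $w$ have height $h\ge1$. Let $\nu_w$ be the law of the non-leaf spins of
$T_w$ given $L_w$, and let $\Gamma(L_w)$ be its Poincar\'e constant. For
$x\in T_w$ of height $1$, let $s_{wx}$ be the product of the slopes $s_v$ in
(\ref{eq:slope}) over the nodes $v\ne w$ on the path from $x$ to $w$. Put
\[
S_w=\sum_{x\in T_w,\ h(x)=1}s_{wx}^2\ \le\ b^h.
\]
Both $S_w$ and $\Gamma(L_w)$ are functions of $L_w$. The first part of the next
proof adapts the block argument of Martinelli et al.~\cite[Theorem 3.2]{MSW04}.

\begin{proposition}\label{prop:typical}
For every $\delta>0$, the events $\{\Gamma(L_w)>e^{\delta h}\}$ and
$\{S_w\Gamma(L_w)>\gamma^{h/2}\}$ are negligible in $h$.
\end{proposition}

\begin{pf}
We work in the tree $T_w$, write $\nu=\nu_w$, and may assume that $h$ is large.
Let $\ell=\lceil\epsilon h\rceil$ for a small $\epsilon>0$. By (\ref{eq:V}) and
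a union bound, outside an event negligible in $h$ we have
$V_v^{h(v)-\ell}\le\gamma^\ell$ for all $v\in T_w$ with $h(v)>\ell$. Fix such an
$L_w$.

Let $B_v$ consist of the non-leaf nodes of $T_v$ at distance less than $\ell$
from $v$. In Proposition~\ref{prop:standard}(b), write $\xi_v=\xi_v'+\xi_v''$
with $\xi_v'=\sigma_v-\E_{B_v}\sigma_v$. The term of $\xi_v'$ is at most
$\E_\nu\Var_{B_v}f$. Each node lies in at most $\ell$ blocks, so by
Proposition~\ref{prop:standard}(a) these terms sum to at most
$e^{C\ell}\sum_v\E_\nu(\nabla_vf)^2$.

If $h(v)\le\ell$, then $\xi_v''=0$. Otherwise
\[
\xi_v''=\tanh(\beta\sigma_{\bar v}+X_v^{h(v)-\ell})
-\tanh(\beta\sigma_{\bar v}+X_v^0),
\]
with $\beta\sigma_{\bar v}$ omitted when $v=w$. By (\ref{eq:factor}),
$\E_\nu[(\xi_v'')^2|\fcal_v]\le C\gamma^\ell$. Put
$\alpha_v=\E_\nu[f\xi_v''|\fcal_v]$. Since $\xi_v''$ has mean zero given the
spins outside $T_v$, the variables $\alpha_v\xi_v''$ on one level are centered
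and orthogonal. Summing over that level,
\[
\sum_v\E_\nu\alpha_v^2=\Cov_\nu\Big(f,\sum_v\alpha_v\xi_v''\Big)
\le\Big(C\gamma^\ell\,\Var_\nu f\,\sum_v\E_\nu\alpha_v^2\Big)^{1/2}.
\]
So each level contributes at most $C\gamma^\ell\Var_\nu f$, and
\[
\Var_\nu f\le e^{C\ell}\sum_v\E_\nu(\nabla_vf)^2+Ch\gamma^\ell\,\Var_\nu f.
\]
For large $h$ the last term can be absorbed. Taking $\epsilon$ small proves the
first claim.

Next let $F=\sum_xs_{wx}\sigma_x$. The function $\E_\nu[\sigma_x|\sigma_w]$ is
affine with slope $s_{wx}$. Hence, for $h\ge2$,
\[
S_w\Var_\nu\sigma_w=\Cov_\nu(\sigma_w,F)=\Cov_\nu(m_w^1,F)
\le\big(V_w^1\,\Gamma(L_w)\,S_w\big)^{1/2}.
\]
As $\Var_\nu\sigma_w\ge c$, we get $S_w\Gamma(L_w)\le CV_w^1\Gamma(L_w)^2$. The
second claim follows from (\ref{eq:V}) and the first claim with $\delta$ small.
\end{pf}

\subsection{Atypical leaves}

An arbitrary function can be concentrated on the exceptional events of
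Proposition~\ref{prop:typical}. We now show that the solution of a Poisson
equation cannot. Let $\lcal=\sum_v(I-\E_v)$, and let $f$ solve
\begin{equation}\label{eq:poisson}
\lcal f=\sigma_o.
\end{equation}
We test this equation against a power of its solution, as in Moser's method for
elliptic equations~\cite{M60}. We regard $f$ as a function of the spins in one
subtree with values in a Hilbert space. As a result, the constant depends on the
height of the subtree and not on $r$. By convention $T_{\bar o}=T$.

\begin{proposition}\label{prop:holder}
Let $f$ solve (\ref{eq:poisson}) and let $w$ have height $h\ge1$. For every
event $\bcal$ determined by the spins in $T_w$,
\[
\E\big[\mathbf{1}_{\bcal}\,(f-\E_{T_w}f)^2\big]
\le e^{Ch}\,\Prob(\bcal)^{c}\,D_{T_{\bar w}}(f).
\]
\end{proposition}

\begin{pf}
Put $\hat f=f-\E_{T_w}f$, $F=\lcal\hat f$ and $N=D_{T_{\bar w}}(f)^{1/2}$. Write
$y$ and $z$ for the spins inside and outside $T_w$, and $|\cdot|_w$ for the norm
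of $L^2(\pi^w)$, which is the absolute value if $w=o$. We first show that
\begin{equation}\label{eq:source}
\|\hat f\|\le e^{Ch}N,\qquad\max_y|F(y,\cdot)|_w\le e^{Ch}N.
\end{equation}
By Proposition~\ref{prop:standard}(a),
$\|\hat f\|\le\|f-\E_{T_{\bar w}}f\|\le e^{Ch}N$. If $w=o$, then $F=\sigma_o$,
and $1=\ip{\lcal f}{\sigma_o}\le N$ by (\ref{eq:form}). If $w\ne o$, then
$\E_{T_w}$ fixes $\sigma_o$ and commutes with $\E_v$ for every $v\ne\bar w$.
Hence
\[
F=(\E_{\bar w}\E_{T_w}-\E_{T_w}\E_{\bar w})f.
\]
This commutator annihilates $\E_{T_{\bar w}}f$, so
$\|F\|\le2\|f-\E_{T_{\bar w}}f\|$. Moreover, $F$ depends on $y$ only through
$\sigma_w$, so $\max_y|F(y,\cdot)|_w\le C\|F\|$. This proves (\ref{eq:source}).

Let $\phi(y)=|\hat f(y,\cdot)|_w$, and let $\eta\in(0,1]$ be chosen below. By
(\ref{eq:form}),
\begin{equation}\label{eq:test}
\sum_v\E\big[q_v\nabla_v\hat f\,\nabla_v(\phi^\eta\hat f)\big]
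=\ip{F}{\phi^\eta\hat f}\le e^{Ch}N\,\E\phi^{1+\eta}.
\end{equation}
The terms with $v\notin T_w$ are nonnegative, because $\phi$ does not depend on
$\sigma_v$.

Fix $v\in T_w$. By (\ref{eq:factor}), the measure $q_v\pi$ has a density
$W\in[c_0,2]$ with respect to $\pi_w\otimes\pi^w$, for a constant $c_0>0$.
Consider two values of $y$ that differ at $v$. Let $G,G'$ be the corresponding
functions $\hat f(y,\cdot)$, labelled so that their norms satisfy
$\phi\ge\phi'$. Then
\[
(G-G')(\phi^\eta G-\phi'^\eta G')
=\phi^\eta(G-G')^2+(\phi^\eta-\phi'^\eta)(G-G')G'.
\]
By concavity,
$(\phi^\eta-\phi'^\eta)\phi'\le\eta\phi^\eta(\phi-\phi')
\le\eta\phi^\eta|G-G'|_w$.
So the integral of the last display against $W\pi^w$ is at least
$(c_0-2\eta)\phi^\eta|G-G'|_w^2$. Take $\eta=c_0/4$. The integral is then at
least
\[
\tfrac12c_0\,\phi^\eta(\phi-\phi')^2
\ge c\,\big(\phi^{1+\eta/2}-\phi'^{\,1+\eta/2}\big)^2.
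\]
Thus the left side of (\ref{eq:test}) is at least $c\,D_{T_w}(\phi^{1+\eta/2})$.
Proposition~\ref{prop:standard}(a), applied to $\pi_w$, now gives
\[
\E\phi^{2+\eta}\le\big(\E\phi^{1+\eta/2}\big)^2+e^{Ch}N\,\E\phi^{1+\eta}.
\]
The moments on the right have order at most $2$, and
$\|\phi\|\le C\|\hat f\|\le e^{Ch}N$. Hence $\|\phi\|_{2+\eta}\le e^{Ch}N$.
Finally, by (\ref{eq:factor}) and H\"older's inequality,
$\E[\mathbf{1}_\bcal\hat f^2]\le2\,\E[\mathbf{1}_\bcal\phi^2]
\le2\,\Prob(\bcal)^{\eta/(2+\eta)}\|\phi\|_{2+\eta}^2$.
\end{pf}

\subsection{Conditioning on the leaves}

\begin{pf}[Proof (of Proposition~\ref{prop:leaves})]
Since $Q_r(t)>0$, we may assume that $r$ is large. Let $f$ solve
(\ref{eq:poisson}) and put $\mathcal R=\ip{f}{\sigma_o}=\ip{f}{\lcal f}$. By
(\ref{eq:form}), $D(f)\le C\mathcal R$. By the Cauchy--Schwarz inequality for the
form of $\lcal$, every $F$ satisfies $\ip{F}{\sigma_o}^2\le D(F)\mathcal R$.
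Therefore
\begin{equation}\label{eq:Rlarge}
\mathcal R\ge R_r(t)\ge R_{r-1}\ge(b\theta^2)^{r-1},
\end{equation}
where the middle inequality comes from functions that ignore the leaves. Let
$g=\E[f|L]$. It is enough to show that
\begin{equation}\label{eq:goal}
D(g)\le CD(f)\qquad\text{and}\qquad\ip{g}{\sigma_o}\ge\mathcal R/2,
\end{equation}
for then $Q_r(t)\ge c\mathcal R\ge cR_r(t)$.

Let $\xi_w$ be as in Proposition~\ref{prop:standard}(b) for
$\nu=\pi(\cdot\,|L)$, and put $a_w=\E[f\xi_w|L]$. Given $L$ and the spins
outside $T_w$, the variable $\xi_w$ has mean zero and variance at most $1$. Under
the same conditioning, the law of the non-leaf spins in $T_w$ is within a
constant factor of $\nu_w$. This gives two bounds:
\begin{equation}\label{eq:two}
a_w^2\le C\,\Gamma(L_w)\sum_{v\in T_w}\E[(\nabla_vf)^2|L],\qquad
a_w^2\le\E[(f-\E_{T_w}f)^2|L].
\end{equation}
Let $h=h(w)$ and $\bcal=\{S_w\Gamma(L_w)>\gamma^{h/2}\}$. Use the first bound
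off $\bcal$ and the second on $\bcal$. By Propositions~\ref{prop:typical}
and~\ref{prop:holder},
\begin{equation}\label{eq:level}
\E[S_wa_w^2]\le\big(C\gamma^{h/2}+b^he^{Ch}\Prob(\bcal)^c\big)D_{T_{\bar w}}(f)
\le C\gamma^{h/2}D_{T_{\bar w}}(f).
\end{equation}

For $x$ of height $1$, iterating (\ref{eq:slope}) gives
$\sigma_x-\E[\sigma_x|L]=\sum_ws_{wx}\xi_w$, where $w$ runs over the path from
$x$ to $o$. Thus $\Cov(f,\sigma_x|L)=\sum_ws_{wx}a_w$. By Minkowski's inequality
and (\ref{eq:level}),
\[
\Big(\sum_{h(x)=1}\|\Cov(f,\sigma_x|L)\|^2\Big)^{1/2}
\le\sum_{h=1}^r\Big(\sum_{h(w)=h}\E[S_wa_w^2]\Big)^{1/2}
\le C\sum_{h\ge1}\gamma^{h/4}D(f)^{1/2}.
\]
Proposition~\ref{prop:standard}(c) with $k=0$ now gives $D(g)\le CD(f)$.

For the second half of (\ref{eq:goal}), note that
$\mathcal R-\ip{g}{\sigma_o}=\E a_o$. Choose $\delta>0$ with
$e^\delta<b\theta^2$. Use (\ref{eq:two}) as before, this time with
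$\bcal=\{\Gamma(L)>e^{\delta r}\}$. We get
$\E a_o^2\le Ce^{\delta r}D(f)\le Ce^{\delta r}\mathcal R$. By
(\ref{eq:Rlarge}), this is at most $\mathcal R^2/4$ for large $r$.
\end{pf}

\section{Upper bounds}\label{sec:upper}

In this section $b\theta^2=1$ and every edge has parameter $\theta$. With $a$ as
in (K2), define weights by
\begin{equation}\label{eq:weights}
\omega_0=1,\qquad
\omega_h=4^{(2a+2)j^2}\quad\text{for }2^{j-1}<h\le2^j,\ j\ge0.
\end{equation}
They grow like $e^{O(\log^2h)}$ and jump by a large power of $h$ at each power
of $2$.

\begin{proposition}\label{prop:bounded}
If $b\theta^2=1$ and $\omega$ is given by (\ref{eq:weights}), then
$\sup_rR_r^\omega<\infty$.
\end{proposition}

We compare depth $r$ with depth $r/2$, losing a factor close to $1$. To do so we
replace the root spin by a sum over the middle level of the tree.

\subsection{A substitute for the root spin}

Let $\Lambda_\ell$ be $\theta^\ell$ times the sum of the spins at depth $\ell$.
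This is a martingale whose increments have variance $1-\theta^2$, so
\begin{equation}\label{eq:Lambda}
\ip{\Lambda_\ell}{\sigma_o}=1,\qquad\|\Lambda_\ell\|^2=1+(1-\theta^2)\ell.
\end{equation}
For $d\ge1$, put
\[
\Delta_d=\frac{\Lambda_d-\Lambda_{d-1}}{1-\theta^2}
=\theta^d\sum_{v\text{ at depth }d}
\frac{\sigma_v-\theta\sigma_{\bar v}}{1-\theta^2}.
\]
Seen from leaves far below depth $d$, the variables $\Delta_d$ and $\sigma_o$
are almost the same.

\begin{proposition}\label{prop:substitute}
Let $b\theta^2=1$. On a tree of depth $N=3k$, with $k\ge1$,
\[
\big\|\E[\sigma_o-\Delta_{2k}\,|\,L]\big\|\le C\frac{\sqrt{\log N}}{N}.
\]
\end{proposition}

\begin{pf}
Let $x_\ell=\E m_v^2$ for $h(v)=\ell$, with $x_0=1$. By (\ref{eq:linear}) and
(\ref{eq:subadd}),
\[
\frac{x_\ell}{1+(1-\theta^2)x_\ell}\le x_{\ell+1}
\le1-(1-x_\ell/b)^b\le x_\ell-x_\ell^2/4.
\]
This gives the known estimate $1/(1+\ell)\le x_\ell\le4/\ell$; see
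e.g.~\cite{PP10,DLP10}. Since $b\theta^p<1$ for $p\ge3$, applying
(\ref{eq:moment}) to $|X_v^0|$ and inducting on $p$ gives
\begin{equation}\label{eq:mp}
\|m_v\|_p\le C_p\,h(v)^{-1/2}.
\end{equation}
By (\ref{eq:bp}), $m_v=\theta\sum_im_{v_i}+O(\sum_i|m_{v_i}|^3)$. So for
$h(v)=\ell+1$ the last term in (\ref{eq:linear}) is $O(\ell^{-3})$. It follows
that $1/x_{\ell+1}\ge1/x_\ell+1-\theta^2-C/\ell$, and hence
\begin{equation}\label{eq:xsharp}
\|\Lambda_\ell\|^2-1/x_\ell\le C\log(\ell+1).
\end{equation}

For an odd function $\zeta$ of the leaves of a tree of depth $\ell\ge1$, define
the seminorm $|\zeta|_*=\|\zeta-\ip{\zeta}{\sigma_o}\Lambda_\ell\|$. We apply it
to functions of $L_v$ by regarding $T_v$ as the whole tree. It has three
properties.
\begin{itemize}
\item[(i)] $|\zeta|_*\le(1+\sqrt{x_\ell}\,\|\Lambda_\ell\|)\|\zeta\|\le C\|\zeta\|$.
\item[(ii)] If $\zeta_i$ are copies of $\zeta$ on the subtrees $T_{v_i}$, then
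$|\theta\sum_i\zeta_i|_*=|\zeta|_*$. Indeed, the copies of
$\zeta-\ip{\zeta}{\sigma_o}\Lambda_\ell$ have mean zero given the spins
$\sigma_{v_i}$, so they are orthogonal to $\sigma_v$ and to each other.
\item[(iii)] If $h(v)=\ell$, then
$|m_v|_*^2=x_\ell^2(\|\Lambda_\ell\|^2-1/x_\ell)\le C\ell^{-2}\log(\ell+1)$ by
(\ref{eq:xsharp}). The same bound holds for $|\mu_v|_*^2$, by (i),
(\ref{eq:mp}) and $|\mu_v-m_v|\le C|m_v|^3$.
\end{itemize}

For $h(v)>k$, define an odd function $G_v$ and an even function $H_v$ of $L_v$
by
\[
G_v+H_v\sigma_v=\theta^{h(v)-k}\sum_{u\in T_v,\ h(u)=k}
\E\Big[\frac{\sigma_u-\theta\sigma_{\bar u}}{1-\theta^2}\,\Big|\,\sigma_v,L_v\Big].
\]
Then $\E[\Delta_{2k}|L]=G_o+H_om_o$. By (\ref{eq:slope}),
\begin{align*}
G_v&=\theta\sum_i\mu_{v_i},&
H_v&=-\theta^2\sum_im_{v_i}\mu_{v_i}&&\text{if }h(v)=k+1,\\
G_v&=\theta\sum_i\big(G_{v_i}+(1-\theta^2)H_{v_i}\mu_{v_i}\big),&
H_v&=\theta\sum_is_{v_i}H_{v_i}&&\text{if }h(v)>k+1.
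\end{align*}
All heights involved are at least $N/3$. By (\ref{eq:mp}) and
$0\le\theta s_v\le1/b$, we have $\|H_v\|_6\le C/N$ throughout. The summands
$s_{v_i}H_{v_i}$ are even, hence independent, and $0\le1-s_v/\theta\le m_v^2$.
So the standard deviations satisfy
$\sd(H_v)\le b^{-1/2}(\sd(H_{v_1})+CN^{-2})$. With $j=h(v)-k$, this yields
\[
\sd(H_v)\le C\big(b^{-j/2}N^{-1}+N^{-2}\big).
\]
Interpolating between $L^2$ and $L^6$,
\[
\|(H_v-\E H_v)\mu_v\|\le\|H_v-\E H_v\|_3\,\|\mu_v\|_6
\le C\big(b^{-j/4}N^{-3/2}+N^{-2}\big).
\]
Together with (i), (iii) and $|\E H_v|\le C/N$, this gives
\[
|H_v\mu_v|_*\le C\big(b^{-j/4}N^{-3/2}+N^{-2}\sqrt{\log N}\big).
\]
By (ii), $|G_v|_*=|\mu_{v_1}|_*$ at height $k+1$, and
$|G_v|_*\le|G_{v_1}|_*+|H_{v_1}\mu_{v_1}|_*$ above it. Summing over heights
gives $|G_o|_*\le C\sqrt{\log N}/N$. Also $\|H_om_o\|\le CN^{-3/2}$. So the
function
\[
\zeta=\E[\sigma_o-\Delta_{2k}|L]=m_o-G_o-H_om_o
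\]
has $|\zeta|_*\le C\sqrt{\log N}/N$. Finally,
$\ip{\sigma_o}{\Lambda_N}=\ip{\Delta_{2k}}{\Lambda_N}=1$. Hence $\zeta$ is
orthogonal to $\Lambda_N$, and $\|\zeta\|\le|\zeta|_*$.
\end{pf}

\subsection{Halving the depth}

\begin{pf}[Proof (of Proposition~\ref{prop:bounded})]
By Proposition~\ref{prop:root}, $R_r^\omega$ is nondecreasing, so we may take
$r\ge4$ to be a power of $2$. The same proposition gives $R_r^\omega\ge1$ and
$\Gamma_r^\omega\le CrR_r^\omega$. Fix $f$ with $D^\omega(f)=1$. Let $B$ be the
set of nodes of height greater than $r/4$, and put $g=\E_Bf$.

We first show that passing from $f$ to $g$ costs little. By (K2) and
(\ref{eq:weights}),
\[
\|f-g\|^2=\E\Var_Bf\le\frac{Cr^a}{\omega_{r/4+1}}
\le\frac{Cr^{-a-2}}{\omega_{r/4}}.
\]
Applying (K2) to linear functions gives
$\sum_{x\in B}\Cov_B(f,\sigma_x)^2\le Cr^a\Var_Bf$. By
Proposition~\ref{prop:standard}(c) and the triangle inequality, we conclude that
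\begin{equation}\label{eq:cheap}
\|f-g\|\le C/r,\qquad D^\omega(g)^{1/2}\le1+C/r.
\end{equation}

Put $d=r/2$. Proposition~\ref{prop:substitute} with $N=3r/4$ and the Markov
property give
\begin{equation}\label{eq:error}
|\ip{g}{\sigma_o-\Delta_d}|\le C\sqrt{\Var f}\,\frac{\sqrt{\log r}}{r}
\le C\sqrt{R_r^\omega\,\frac{\log r}{r}}.
\end{equation}

For $v$ at depth $d$, let $g_v(y)=\sum_z\pi^v(z)g(y,z)$, a function on $T_v$. By
(\ref{eq:decouple}), the Cauchy--Schwarz inequality and $b^d\theta^{2d}=1$,
\begin{equation}\label{eq:main}
\ip{g}{\Delta_d}=\theta^d\sum_v\ip{g_v}{\sigma_v}
\le\Big(R^\omega_{r/2}\sum_vD^\omega(g_v)\Big)^{1/2}.
\end{equation}

It remains to bound $D^\omega(g_v)$. Since $g$ ignores the spins in $B$, we now
let $y$ and $z$ denote only the spins off $B$, inside and outside $T_v$. Let
$m(y)$ and $m'(z)$ be their messages about $\sigma_v$. The joint law of $(y,z)$
has density $1+mm'$ with respect to the product of the marginals, and
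$|m'|\le\theta$.

We claim that $\E m'^2\le16/r$. Let $u$ be the node at depth $i$ on the path
from $o$ to $v$, and let $e_i$ be the second moment of the message about
$\sigma_u$ from the spins outside $B\cup T_u$. Then $e_0=0$. By
(\ref{eq:subadd}), second moments of messages are subadditive, so
\[
e_{i+1}\le\theta^2\big(e_i+(b-1)\theta^2x_{r/4}\big).
\]
As $\theta^2(1+(b-1)\theta^2)=\theta^2(2-\theta^2)\le1$, induction gives
$e_d\le x_{r/4}\le16/r$.

Since $m'$ is symmetric, for each $y$ we have
\[
\sum_z\frac{\pi^v(z)}{1+mm'}=\sum_z\frac{\pi^v(z)}{1-m^2m'^2}\le1+C/r.
\]
By the Cauchy--Schwarz inequality, for $u\in T_v$,
\[
(\nabla_ug_v(y))^2\le(1+C/r)\sum_z\pi^v(z)(1+mm')(\nabla_ug(y,z))^2.
\]
Hence $\sum_vD^\omega(g_v)\le(1+C/r)D^\omega(g)$. Combine this with
(\ref{eq:cheap})--(\ref{eq:main}) and take the supremum over $f$. We get
\[
\Big(1-C\sqrt{\frac{\log r}{r}}\Big)\sqrt{R_r^\omega}
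\le\Big(1+\frac Cr\Big)\sqrt{R_{r/2}^\omega}.
\]
The errors are summable over powers of $2$, which proves the proposition.
\end{pf}

\section{Optimal rates on the tree}\label{sec:rates}

We now deduce the results announced in the introduction. All of them concern the
original model, with $b\ge2$ and $\beta>0$ fixed.

\subsection{The gain over uniform rates}

\begin{proposition}\label{prop:nogain}
If $b\theta^2\ne1$, there is $C=C(b,\beta)$ such that, for every depth $r$ and
all rates $\rho$,
\[
\tau_2(P_U)\le C\,\tau_2(P_\rho).
\]
\end{proposition}

\begin{pf}
Some node $v$ has $\rho(v)\le1/n$, and the test function $\sigma_v$ shows that
$\tau_2(P_\rho)\ge n$. Together with (K1), this settles the case $b\theta^2<1$.

If $b\theta^2>1$, Proposition~\ref{prop:root} gives
$R_h\le(b\theta^2)^{h-r}R_r$ and hence $\Gamma_r\le CR_r$. By
Proposition~\ref{prop:leaves} with $t=\theta$,
\begin{equation}\label{eq:all}
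Q_r\asymp R_r\asymp\Gamma_r.
\end{equation}
So $\tau_2(P_U)\le Cn\Gamma_r\le Cb^rQ_r\le C\tau_2(P_\rho)$.
\end{pf}

\begin{remark}
When $b\theta^2>1$, the test function ignores the interior of the tree, so the
lower bound covers more chains. Let $P$ be $\pi$-reversible and change at most
one leaf per step. Suppose that from every state it flips the leaf $u$ with
probability at most $\rho(u)$, where $\sum_u\rho(u)\le1$. The proof of
Proposition~\ref{prop:root} gives $\tau_2(P)\ge b^rQ_r/2\ge c\,\tau_2(P_U)$. In
particular, allowing a perfect resampling of all non-leaf spins in one step
gains only a constant factor.
\end{remark}

\begin{proposition}\label{prop:critical}
If $b\theta^2=1$, then $\tau_2(P_{\rho^\star})=\Theta(n\log n)$, and this order
is attained by $\rho(v)\propto(3/2)^{h(v)}$. Consequently
$\tau_2(P_U)/\tau_2(P_{\rho^\star})=\Omega(\log n)$.
\end{proposition}

\begin{pf}
For any $\rho$, we have
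$\ip{\Lambda_r}{(I-P_\rho)\Lambda_r}\le\theta^{2r}=b^{-r}$. By
(\ref{eq:Lambda}), $\tau_2(P_\rho)\ge(1-\theta^2)rb^r$.

Since $3/2<b$, we have $\sum_v(3/2)^{h(v)}\le Cn$. The stated rates therefore
satisfy $\rho(v)\ge c\,\omega_{h(v)}/n$ for the weights (\ref{eq:weights}). By
(\ref{eq:form}) and Propositions~\ref{prop:root} and~\ref{prop:bounded},
$\tau_2(P_\rho)\le Cn\Gamma_r^\omega\le Cnr$. The last claim follows from (K3).
\end{pf}

\subsection{The order at low temperature}

Berger et al.~\cite{BKMP05} obtained the exponent $\alpha$ from
submultiplicativity in the depth. Functions of the leaves can be composed with
each other, so Proposition~\ref{prop:leaves} supplies the opposite inequality.

\begin{proposition}\label{prop:power}
If $b\theta^2>1$, there is $\alpha=\alpha(b,\beta)>1$ such that both
$\tau_2(P_U)$ and $\tau_2(P_{\rho^\star})$ are $\Theta(n^\alpha)$.
\end{proposition}

\begin{pf}
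We show that, for $r,s\ge1$,
\begin{equation}\label{eq:mult}
cR_rR_s\le R_{r+s}\le CR_rR_s.
\end{equation}
Fekete's lemma, applied to both inequalities, then gives $R_r\asymp\kappa^r$ for
some $\kappa$, and $\kappa\ge b\theta^2$ by Proposition~\ref{prop:root}. By
(\ref{eq:all}) and Proposition~\ref{prop:nogain}, we may take
$\alpha=1+\log_b\kappa$.

The upper bound is a variant of~\cite[Lemma 2.8]{BKMP05}. Given $f$ on the tree
of depth $r+s$, let $\tilde f$ be its conditional expectation given the spins at
depth at most $r$. Then $\ip{\tilde f}{\sigma_o}=\ip{f}{\sigma_o}$. If $v$ has
depth less than $r$, then $\|\nabla_v\tilde f\|\le\|\nabla_vf\|$. If $v$ has
depth $r$, then $\nabla_v\tilde f$ is a conditional expectation of
$\ip{f(\cdot,z)}{\sigma_v}_{\pi_v}$, so
$\|\nabla_v\tilde f\|^2\le CR_sD_{T_v}(f)$. Thus $D(\tilde f)\le CR_sD(f)$, as
required.

For the lower bound, let $\zeta$ be a maximizer for $Q_s$ with
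$\ip{\zeta}{\sigma_o}=1$. By convexity we may take $\zeta$ odd. By
(\ref{eq:all}), $\|\zeta\|^2\le\Gamma_s/Q_s\le C_0$ for a constant $C_0\ge1$.
Put $t=\theta/\sqrt{C_0}$. Let $g$ be a maximizer for $Q_r(t)$ with
$\ip{g}{\sigma_o}=1$, written as a multilinear polynomial in the leaf spins. On
the tree of depth $r+s$, put $Y_u=\zeta(L_u)/\sqrt{C_0}$ for each $u$ at depth
$r$, and let $F=g(Y)$.

Given the spins at depth less than $r$, the $Y_u$ are independent, with means
$t\sigma_{\bar u}$ and second moments at most $1$. The leaves of the $t$-model
have the same conditional means and have second moments equal to $1$. For a
multilinear polynomial in independent variables with given means, the mean is
determined and the second moment is nondecreasing in each variance. Hence
$\ip{F}{\sigma_o}=1$, and $\E[(\partial_ug)(Y)^2]$ is at most the value of
$\E(\nabla_ug)^2$ in the $t$-model.

For a leaf $x\in T_u$, we have $\nabla_xF=(\partial_ug)(Y)\,\nabla_xY_u$. The
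second factor is an even function of the spins in $T_u$, so it is independent of
the first. Summing over $x$ gives $D(F)\le1/(Q_r(t)Q_s)$. By
Proposition~\ref{prop:leaves} and the upper bound in (\ref{eq:mult}),
\[
R_{r+s}\ge Q_r(t)\,Q_s\ge c\,R_r(t)\,R_s\ge c\,R_{r-1}R_s\ge c\,R_rR_s.
\]
This proves (\ref{eq:mult}).
\end{pf}

\begin{remark}
Proposition~\ref{prop:nogain} shows that, at any fixed low temperature, the gain
found in~\cite[Proposition 5]{R05} improves the canonical paths estimate but not
the order of the relaxation time. Our lower bound uses the fact that the rates
do not depend on the configuration. It makes no claim about the unrestricted
fastest mixing chain on the same transition graph.
\end{remark}

\begin{thebibliography}{BKMP05}

\bibitem[BKMP05]{BKMP05} N.~Berger, C.~Kenyon, E.~Mossel and Y.~Peres. Glauber
dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields}
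131 (2005). arXiv:math/0308284.

\bibitem[BDX04]{BDX04} S.~Boyd, P.~Diaconis and L.~Xiao. Fastest mixing Markov
chain on a graph. \emph{SIAM Review} 46 (2004).

\bibitem[DLP10]{DLP10} J.~Ding, E.~Lubetzky and Y.~Peres. Mixing time of
critical Ising model on trees is polynomial in the height. \emph{Comm. Math.
Phys.} 295 (2010). arXiv:0901.4152.

\bibitem[EKPS00]{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman.
Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem[KLT22]{KLT22} T.~C.~Kwok, L.~C.~Lau and K.~C.~Tung. Cheeger
inequalities for vertex expansion and reweighted eigenvalues. \emph{Proc. FOCS}
(2022).

\bibitem[MSW04]{MSW04} F.~Martinelli, A.~Sinclair and D.~Weitz. Glauber dynamics
on trees: boundary conditions and mixing time. \emph{Comm. Math. Phys.} 250
(2004). arXiv:math/0307336.

\bibitem[M60]{M60} J.~Moser. A new proof of De Giorgi's theorem concerning the
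regularity problem for elliptic differential equations. \emph{Comm. Pure Appl.
Math.} 13 (1960).

\bibitem[MNS16]{MNS16} E.~Mossel, J.~Neeman and A.~Sly. Belief propagation,
robust reconstruction and optimal recovery of block models. \emph{Ann. Appl.
Probab.} 26 (2016). arXiv:1309.1380.

\bibitem[OZ22]{OZ22} S.~Olesker-Taylor and L.~Zanetti. Geometric bounds on the
fastest mixing Markov chain. \emph{Proc. ITCS} (2022).

\bibitem[PP10]{PP10} R.~Pemantle and Y.~Peres. The critical Ising model on
trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38 (2010).

\bibitem[R05]{R05} S.~Roch. Bounding fastest mixing. \emph{Electron. Comm.
Probab.} 10 (2005), 282--296. Statements and numbering are quoted from
arXiv:math/0409429.

\bibitem[YP22]{YP22} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like
graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

\end{thebibliography}

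\end{document}
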